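# A Square-Root Law for Virtual Payoffs with Costly Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ parties run a protocol in which every random oracle query costs one unit, whether it does work or checks the work of others. A party is paid only to the extent that the others record it as paid. We ask how close such a protocol can come to an exact equilibrium with virtual payoffs (EVP), in the sense of Kiayias and Stouka, when utility is rewards minus cost.

Against a single deviator an exact equilibrium exists. For coalitions of size up to $t$, where $2\le t<n$, suppose that each party asks at least $N$ distinct queries and that the equilibrium may fail with probability $e^{-k}$. Suppose also that the order of message delivery does not affect who repeats whose queries. For $N\gg n^3k$, with $k$ superlogarithmic in the query budget and sufficiently long oracle outputs, we prove that the least achievable gain per coalition member is $(1+o(1))\gamma(n,t)\sqrt{kN}$. The constant $\gamma(n,t)$ is explicit and of order $\sqrt{t/n}$. The lower bound allows any interaction and any reward rule. The matching protocol, for a known set of parties, relies on accidental overlaps in their work.

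In the same regime, protocols that pay per winning hash and have everybody check every winner, as Fruitchain does, allow a gain of $\Omega((nkN^2)^{1/3})$. An audit appended to a mining protocol with known parties limits the gain to $O(\sqrt{kN})$ plus the cost of checking blocks.

## 1 Introduction

An employer who pays for work can inspect it. In a distributed ledger there is no employer, and a participant's payment consists of entries in tables kept by the other participants. Any inspection must be done by these participants at their own expense, and they may be colluding with the party they inspect.

Kiayias and Stouka [11] introduced equilibria with virtual payoffs for this setting. Costs arise from oracle queries. A protocol is an EVP if, with overwhelming probability, no coalition raises its utility by more than a small error in the view of any other participant. They proved that Bitcoin with a fixed target and Fruitchain [15] are approximate EVPs for rewards minus cost, even against $n-1$ participants. Those theorems charge for mining queries but not for checking the results.

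We ask what the smallest possible error is, over all protocols, once every query is charged. Two deviations pull in opposite directions. If nobody repeats a query, its answer can be invented. If two participants ask the same query, they can collude and pay for it once. The error therefore cannot be removed by checking more, or by checking less. We determine the best compromise, including its leading constant.

### 1.1 Our Results

**Execution model:** We use the model of [11] with one random oracle of unit cost. A protocol has *slack* $\eta$ if, except with probability $e^{-k}$, a deviating coalition gains at most $\eta$ per member. We call a protocol *neutral* if the distribution of overlaps between the participants' queries does not depend on which coalition delivers its messages first. The lower bound is false without a condition of this kind (Remark 2).

**A lower bound for all neutral protocols:** For $2\le t\le n-1$ define

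$$
\gamma(n,t)=\begin{cases}\sqrt{\dfrac{2(t-1)}{t(n-t)}}&\text{if } t(n-t)\le 2(n-1),\\[3mm] \sqrt{\dfrac{t(n-t)}{2(n-1)(n-t-1)}}&\text{otherwise.}\end{cases}
$$

A neutral protocol in which everybody asks at least $N$ distinct queries has slack at least $\gamma(n,t)\sqrt{kN}$ against coalitions of size up to $t$, apart from lower-order corrections (Theorem 1). This holds for rewards and fines of any size. Pairs already force slack about $\sqrt{kN/(n-2)}$. Coalitions of a constant fraction $\alpha$ of many participants force about $\sqrt{\alpha kN/2}$.

**Optimal protocols:** Against one deviator, slack zero is possible (Theorem 2). For $t\ge2$ we give a protocol that meets the lower bound when $N\gg n^3k$ and $k$ is superlogarithmic in the query budget (Theorems 3 and 4). It needs neither a broadcast channel nor an honest majority. For honest profit $\mu N$ per participant, the best multiplicative EVP error is thus asymptotic to $(\gamma(n,t)/\mu)\sqrt{k/N}$.

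**Blockchain protocols:** In Fruitchain, easier fruits lower the variance of rewards but raise the cost of checking. This leads to a cube-root law: the slack is at least of order $(nk/N)^{1/3}$ times the work (Theorem 5). Replacing lottery rewards by a final audit restores the square root when blocks are few, and leaves the ledger untouched (Theorem 6).

| Protocol | Coalition size | Slack |
|---|---|---|
| Ring protocol | $1$ | $0$ |
| Any neutral protocol | $2\le t\le n-1$ | $\ge(1-o(1))\gamma(n,t)\sqrt{kN}$ |
| Birthday protocol | $2\le t\le n-1$ | $\le(1+o(1))\gamma(n,t)\sqrt{kN}$ |
| Lottery protocols | $t\ge1$ | $\ge\frac34((n-1)kN^2)^{1/3}$ |
| Audited mining protocols | $n-1$ | $\le2\sqrt{(k+2)N}+V+n$ |

*Figure 1: Our bounds in the regime of Theorem 4. Here $V$ bounds the number of checks per participant in the underlying mining protocol.*

Our protocols assume a known set of participants, and each participant sends about $N$ hash values. They establish what the model permits and are not proposals for deployment. It remains open whether the optimal constant can be reached with short messages or with open participation.

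### 1.2 Other Related Work

The closest work is by Stouka and Zacharias [16]. They assign costs to the procedures of Fruitchain and show that a single pool sharing these costs is an EVP. This builds on a result for Bitcoin in the conference version of [11]. The observation that coalitions profit by sharing verification comes from this line of work. Those results concern particular protocols, while we bound what any redesign can achieve.

The incentive to skip verification is the verifier's dilemma of Luu et al. [13]. Teutsch and Reitwießner [18] counter it by planting errors. Zhao, Chen and Zhou [19] state an impossibility theorem for verifiers with binary reports and avoid it through peer prediction. They also discuss the difficulty caused by colluders who share an observation. To our knowledge, no matching quantitative bounds were known for general interactive protocols.

Random duplication of tasks is a standard tool when a trusted supervisor assigns the work [4, 8, 17]. Our birthday protocol can be seen as a version without the supervisor. The use of accidental overlaps goes back to Merkle [14]. The principle that parties are linked through a random oracle only by their common queries is central to Impagliazzo and Rudich [9]. The audit in Section 5 is ordinary spot checking, in the spirit of [5, 7].

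Later reward schemes with equilibrium guarantees include Colordag [1] and proportional reward splitting [2]. They address the division of rewards under strategic mining. Equilibria for the expected profit of Bitcoin miners are studied in [3, 12]. Remark 4 explains why the square root does not appear for expected profit.

## 2 Our Model

We follow [11], which builds on [6]. There are $n\ge3$ participants $P_1,\dots,P_n$, and $i$ is the *name* of $P_i$. An environment $\mathcal Z$ runs them for $r$ synchronous rounds. A static adversary controls a coalition $T\subsetneq[n]$.

Messages are sent through the Diffuse functionality, which delivers every honest message to everybody by the end of the round. The adversary sees honest messages first and may reorder them. It may also send messages under any name to recipients of its choice.

### 2.1 Rewards, Costs and Utility

The participants have access to a random oracle $H:\{0,1\}^*\to\{0,1\}^\kappa$, and the environment does not. Each participant may ask $q$ queries per round, hence $Q=qr$ in total. Every query costs $1$, regardless of its purpose or length. Communication and local computation, including uniform sampling from finite ranges, are free.

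At the end, $P_j$ computes a table of rewards from its view. Let $R^j_T$ be the total it assigns to $T$, and let $C_T$ be the number of queries asked by $T$. Unless we say otherwise, the utility is

$$U^j_T=R^j_T-C_T .$$

We write $U_T^{\max}$ and $U_T^{\min}$ for its maximum and minimum over $j\notin T$. We also consider *absolute rewards* $R^j_T$ and *relative rewards* $R^j_T/R^j_{[n]}$, the latter being $0$ if the denominator is.

### 2.2 Equilibria and Slack

Let $H_T$ be the adversary that follows the protocol on behalf of each member of $T$ and delivers their messages first. Let $\mathcal E$ be an execution with $H_T$. Let $\mathcal E'$ be an independent execution with the same environment and an adversary $\mathcal A$ controlling $T$.

**Definition 1.** A protocol is a *$(t,\epsilon,\epsilon')$-EVP at level $k$* if, for every environment and every efficient $\mathcal A$ with $1\le|T|\le t$, the inequality

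$$U^{\max}_T(\mathcal E')\le U^{\min}_T(\mathcal E)+\epsilon\,|U^{\min}_T(\mathcal E)|+\epsilon'$$

fails with probability at most $e^{-k}$. It has *$t$-slack $\eta\ge0$ at level $k$* if the same is true of

$$U^{\max}_T(\mathcal E')\le U^{\min}_T(\mathcal E)+\eta\,|T|. \tag{1}$$

The first notion is that of [11] with the failure probability made explicit. Overwhelming probability corresponds to $k=\omega(\log\kappa)$. As in the general definition of [11], the adversary need not commit to a fixed cost per round. Our positive results hold against all adversaries that respect the query bounds.

**Definition 2.** For an oracle input $x$, which we call a *point*, let $A_x$ be the set of participants that query it. The *pattern* of an execution lists, for each nonempty $A\subseteq[n]$, the number of points with $A_x=A$. For an integer $N\ge1$, a protocol is *neutral with work $N$* if for some environment:

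- the pattern of $\mathcal E$ has the same distribution for every $T$;
- with probability at least $1/2$, every participant queries at least $N$ distinct points in $\mathcal E$.

The first condition holds for any protocol that ignores the order of arrival within a round. It also holds if that order affects the content of queries but not their overlaps. An example is first-seen tie-breaking in a blockchain where everybody checks every diffused block.

Our constructions use three conventions. First, $r$ is large enough for the protocol to finish. Second, to *record* messages of some type, the participants spend a round noting those that have arrived, and ignore later ones. Third, an *alarm* is a message diffused in a fixed round, and whoever sends or receives one pays nobody. Several theorems assume that

$$2^\kappa\ge 8n^2Q^2e^k. \tag{2}$$

## 3 Incentives in an Arbitrary Neutral Protocol

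The intuition is as follows. Suppose that every two participants have $d$ points in common. A coalition of size $s$ saves about $\binom s2d$ queries by sharing answers. It has about $s(n-s)d$ points in common with outsiders. It can therefore invent a fraction $k/(s(n-s)d)$ of its answers and go unnoticed with probability about $e^{-k}$. Writing $d=x\sqrt{kN}$, the total saving per member is $g_s(x)\sqrt{kN}$, where

$$g_s(x)=\frac{(s-1)x}{2}+\frac1{s(n-s)x}.$$

The designer chooses $x$ and the adversary chooses $s$. Lemma 1 in Appendix A shows that

$$\gamma(n,t)=\min_{x>0}\ \max_{1\le s\le t}g_s(x). \tag{3}$$

The next theorem says that irregular, random or adaptively chosen overlaps do no better.

**Theorem 1.** *Let $2\le t\le n-1$ and suppose that $k_-:=k-4\ln Q-7\ge1$. If a neutral protocol with work $N$ has $t$-slack $\eta$ at level $k$, then*

$$\eta>\gamma(n,t)\sqrt{k_-N}-7k_- .$$

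For the proof see Appendix B.

**Remark 1.** The proof uses only two properties of the oracle: answers at distinct points are independent, and their distribution can be sampled for free. It remains valid with private channels, broadcast, or a trusted setup independent of the oracle. When the deviation succeeds, it leaves every honest view unchanged.

**Remark 2.** Neutrality cannot simply be dropped, because $H_T$ reveals an honest participant. Suppose that it delivers messages in the same order to everybody, so that the last sender lies outside $T$.

Let the participants diffuse their names and echo the last name they saw, paying nobody if the echoes differ. The last participant becomes an unpaid auditor. Each other participant diffuses the hashes of $N$ points bearing its name. The auditor recomputes them all and raises an alarm on any fault. Without an alarm, each of the others receives $w\ge nN$.

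An honest auditor detects every skipped query unless a hash is guessed. A coalition of size $s$ that supplies the auditor earns at most $(s-1)w\le s(w-N)$. So this protocol has $(n-1)$-slack zero, with negligible failure probability.

## 4 Incentives in the Optimal Protocols

**One deviator:** Here all the work can be duplicated, since a lone participant has nobody to share it with.

**Theorem 2.** *Let $N$ and $\kappa$ be even, with $N2^{-\kappa/2}\le e^{-k}$. There is a neutral protocol with work $N$ and $1$-slack $0$ at level $k$.*

For the ring protocol that achieves this, see Appendix C.1.

**Coalitions:** To meet Theorem 1, a shared point should test both participants who query it. Neither should therefore know in advance that it is shared. We arrange this by letting everybody work on random points of a common domain.

Let $x^*$ attain the minimum in (3), and set

$$k_+=k+3\ln(2n),\qquad B=\Big\lceil \frac{\sqrt{N/k_+}}{x^*}\Big\rceil,\qquad d=\frac NB,\qquad \bar d=\big(\sqrt d+\sqrt{k_+}\big)^2 .$$

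In the *birthday protocol* with reward $w$, participant $P_i$ acts as follows.

1. **Work.** For each $\ell\in[N]$, choose a label $b_\ell\in[B]$ uniformly and independently, and query the point $(0,\ell,b_\ell)$. The *log* $\Lambda_i$ lists the $N$ labels and the $N$ answers.
2. **Commit.** Choose $\rho_i\in\{0,1\}^\kappa$ uniformly and diffuse $(i,H(1,i,\rho_i,\Lambda_i))$. Record the commitments.
3. **Open.** Diffuse $(i,\rho_i,\Lambda_i)$ and record the openings. If one name has two different commitments or two different openings, pay nobody and stop. Otherwise keep your own log and every well-formed log whose opening matches its commitment. This takes one query for each other name.
4. **Resolve.** While two kept logs give different answers at the same point, query that point and drop the logs that are wrong there.
5. **Pay.** Assign $w$ to each participant whose log is kept and has at most $\bar d$ points in common with each other kept log. Assign $0$ to the rest.

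If everybody follows the protocol, each participant asks $N+n$ queries. Step 4 never adds more than $n-1$, since each of its queries removes a log.

**Theorem 3.** *Let $2\le t\le n-1$ and $w\ge N+B\ln(2n)$, and assume (2). The birthday protocol is neutral with work $N$, and at level $k$ it has $t$-slack*

$$\big(\sqrt\sigma+\sqrt{tk_+}\big)^2+n,\qquad\text{where }\sigma=\gamma(n,t)\sqrt{k_+N}.$$

*At the same level it is an $(n-1,0,0)$-EVP for absolute rewards and for relative rewards.*

For the proof see Appendix C.2.

**Remark 3.** The rule to pay nobody in Step 3 is needed only because names can be forged. With authenticated messages one can ignore the offending name instead. The same proof then shows that, except with probability $e^{-k}$, every honest participant is paid in every honest view.

A multiplicative error can be made small just by inflating the rewards, so we compare protocols of bounded profit. A protocol has *margin at most $\mu$* if, for all $T$ and all environments, $|U^{\min}_T(\mathcal E)|\le\mu N|T|$ except with probability $e^{-k}$.

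**Theorem 4.** *Fix $\mu>0$. Let the other parameters vary so that $2\le t\le n-1$, condition (2) holds, $r$ suffices to run the birthday protocol, and*

$$k/\ln Q\to\infty,\qquad N/(n^3k)\to\infty .$$

*Among neutral protocols with work $N$, the infimum of the $t$-slack at level $k$ is*

$$(1+o(1))\,\gamma(n,t)\sqrt{kN}.$$

*Among those with margin at most $\mu$, the infimum of the $\epsilon$ for which a $(t,\epsilon,0)$-EVP at level $k$ exists is*

$$(1+o(1))\,\frac{\gamma(n,t)}{\mu}\sqrt{\frac kN}.$$

For the proof see Appendix C.3. The growth conditions and (2) hold, for example, when $k=\kappa/2$, $N\ge n^3\kappa^2$ and $Q$ is polynomial in $\kappa$.

## 5 Incentives in Mining Protocols

A *test* is a query in which a participant holding a pair $(x,y)$ asks for $H(x)$ and uses only whether it equals $y$.

**Definition 3.** In a *mining protocol*, each honest participant asks exactly $N$ distinct mining queries, all beginning with its own name. Its other queries are tests.

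The protocol is a *lottery* if rewards are never negative and the following hold whenever everybody follows it:

- each mining query wins independently with probability $p\le1/2$;
- each participant tests every winner of every other participant, and all tests succeed;
- every table credits each participant with $w$ per winner, where $pw\ge1$.

**Lottery rewards:** Fruitchain with a flat reward per fruit is a lottery under the accounting of [11], in which every honestly mined fruit is credited by the end. The condition $pw\ge1$ says that a mining query pays for itself on average. If winners are rare, luck alone separates the two executions. If they are frequent, skipping the tests is profitable.

**Theorem 5.** *If a lottery has $1$-slack $\eta$ at level $k\ge15$, then*

$$\eta\ge\min\Big\{N,\ \tfrac34\big((n-1)kN^2\big)^{1/3}\Big\}.$$

For the proof see Appendix D.1.

**Audited rewards:** Let $\Pi$ be a mining protocol and let $m=\lceil\sqrt{(k+2)N}/(n-1)\rceil$. The *audited version* runs $\Pi$ to its end and then replaces its rewards as follows.

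Each participant diffuses a log of its $N$ mining points and their answers, and the logs are recorded. Each participant then tests $m$ independent uniform entries of every other log. It raises an alarm if a test fails, if some name does not have exactly one log, or if a log does not consist of $N$ distinct points beginning with its owner's name. Without an alarm it assigns $w$ to everybody.

**Theorem 6.** *Assume (2). Suppose that when everybody follows $\Pi$, no participant makes more than $V$ tests, except with probability $e^{-k}/4$. If $w\ge N+V+(n-1)m$, then at level $k$ the audited version has $(n-1)$-slack*

$$2\sqrt{(k+2)N}+V+n .$$

For the proof see Appendix D.2.

The Bitcoin backbone [6] fits Definition 3 if miners use all their mining queries, blocks carry their miner's name and their hash, and each block is checked by one test. Then $V$ is a bound on the number of blocks. If $V+n=o(\sqrt{kN})$, the slack is $(2+o(1))\sqrt{kN}$. For large $n$ this is about $\sqrt2$ times the optimum for $t=n-1$.

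The audit never hashes an entire log, and it preserves whatever $\Pi$ guarantees about its ledger. However, it lets one participant cancel all payments. It also pays for mining queries whether or not they extend the chain.

**Remark 4.** The square root is the price of asking for high probability. Take $m=1$, and suppose that a coalition of size $s$ skips $f_i$ points of each member $i$, with $f=\sum_if_i$. Apart from the negligible chance of guessing a hash, it avoids an alarm with probability at most $\prod_i(1-f_i/N)\le1-f/(sN)$. Its expected utility is then at most $sw(1-f/(sN))-sN+f\le s(w-N)$. In expectation it saves only the tests of $\Pi$ and $n-1$ further tests per member.

## A Binomial Bounds and the Constant $\gamma$

Let $Z$ be binomial with $L$ trials, success probability $p$ and mean $\nu=Lp$.

**(A1)** $\Pr[Z\ge\lfloor\nu\rfloor]\ge1/2$ and $\Pr[Z\le\lceil\nu\rceil]\ge1/2$. See [10].

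**(A2)** $\Pr[Z\ge(\sqrt\nu+\sqrt h)^2]\le e^{-h}$ for $h>0$. This is the Chernoff bound $\Pr[Z\ge\nu+a]\le e^{-a^2/(2\nu+a)}$ with $a=2\sqrt{\nu h}+h$.

**(A3)** If $0<p\le1/2$ and $0\le a\le1$, then $\Pr[Z\le(1-a)\nu+1]\ge\frac14e^{-2a^2\nu}$.

To prove (A3), change the success probability to $(1-a)p$. The event then has probability at least $1/2$, by (A1). Under the original law, the likelihood ratio has second moment $(1+a^2p/(1-p))^L\le e^{2a^2\nu}$. The Cauchy–Schwarz inequality gives the claim.

**Lemma 1.** *Let $2\le t\le n-1$. Then $\max_{1\le s\le t}g_s=\max\{g_1,g_t\}$, equation (3) holds, and*

$$\frac{t-1}{2(n-1)}\le\gamma(n,t)^2\le\frac{2(t-1)}{n-1}<2 .$$

*Proof.* The first claim holds because $g_s(x)$ is convex in $s$. The function $g_t$ is minimized at $x_0=\sqrt{2/((t-1)t(n-t))}$, where

$$g_t(x_0)=\frac2{t(n-t)x_0}=\sqrt{\frac{2(t-1)}{t(n-t)}}.$$

We have $g_1(x_0)\le g_t(x_0)$ exactly when $t(n-t)\le2(n-1)$. This gives the first case of $\gamma$.

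Otherwise $n-t\ge2$. Since $g_1$ decreases and $g_t$ increases to the right of $x_0$, the minimum is attained where they cross. There

$$x^2=\frac{2(n-t-1)}{(n-1)t(n-t)},$$

and evaluating $g_1$ gives the second case.

The bounds follow from $n-1\le t(n-t)\le2(n-1)$ in the first case, and from $1\le(n-t)/(n-t-1)\le2$ in the second. ∎

## B Proof of the Lower Bound

We prove Theorem 1. Fix the environment of Definition 2 and put $\sigma=\gamma(n,t)\sqrt{k_-N}$. Suppose for a contradiction that $0\le\eta\le\sigma-7k_-$.

For a pattern and a coalition $T$, define:

- $I_T$, the number of *internal* points, those with $\emptyset\ne A_x\subseteq T$;
- $X_T$, the number of *crossing* points, those for which $A_x$ meets both $T$ and its complement;
- $D_T=\sum_x\max\{|A_x\cap T|-1,0\}$, the number of duplicates within $T$.

Then

$$I_T+X_T+D_T=\sum_x|A_x\cap T|. \tag{4}$$

For $\theta\in\{0,1/N,\dots,1\}$, call $(T,\theta)$ *good* for the pattern if

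$$(1-\theta)^{X_T}\ge e^{-k_-}\qquad\text{and}\qquad D_T+\theta I_T>\eta|T|+1,$$

with the convention $0^0=1$.

**Lemma 2.** *If $(T,\theta)$ is good for the pattern of $\mathcal E$ with probability $\beta$, then some efficient adversary controlling $T$ violates (1) with probability at least $\beta^2e^{-k_-}/4$.*

*Proof.* The adversary runs $H_T$ and answers its oracle calls from a table shared by the coalition. When a point is requested for the first time, the adversary *marks* it with probability $\theta$. It gives a marked point a uniformly random answer and sends an unmarked point to the oracle. This respects the query bounds.

We couple the resulting execution $\mathcal E'$ with an execution $\mathcal E''$ of $H_T$ in which marks are drawn but have no effect. Use the same coins, sample the oracle lazily, and give each new point the same fresh answer in both executions. The views of all participants, including the simulated ones, agree until some marked point has also been requested by a participant outside $T$.

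Hence, if no crossing point of $\mathcal E''$ is marked, the two executions produce the same honest reward tables. In that case the adversary saves at least $D_T$ queries, plus one for each marked internal point.

Given $\mathcal E''$, the marks are independent. Suppose that $(T,\theta)$ is good for its pattern. By (A1), with probability at least $e^{-k_-}/2$ no crossing point is marked and at least $\theta I_T-1$ internal points are. On this event,

$$U_T^{\max}(\mathcal E')>U_T^{\min}(\mathcal E'')+\eta|T| .$$

Finally, take $\mathcal E$ independent of the coupled pair. Then $\mathcal E$ and $\mathcal E''$ are independent and identically distributed. By symmetry, with probability at least $\beta^2/2$ the pair $(T,\theta)$ is good for both and $U_T^{\min}(\mathcal E'')\ge U_T^{\min}(\mathcal E)$. Multiplying the two probabilities proves the lemma. ∎

**Lemma 3.** *Fix a pattern and let*

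$$d=\frac1{n(n-1)}\sum_{x:\,|A_x|\ge2}|A_x| .$$

*For a uniformly random $T$ of size $s$, we have $\mathbb E D_T\ge\binom s2d$ and $\mathbb E X_T\le s(n-s)d$.*

*Proof.* Only points with $a=|A_x|\ge2$ contribute. For such a point put $z=|A_x\cap T|$.

Its contribution to $D_T$ is at least $z(z-1)/a$, which has expectation

$$(a-1)\frac{s(s-1)}{n(n-1)}\ge\frac a2\cdot\frac{s(s-1)}{n(n-1)}.$$

Its contribution to $X_T$ is at most $z(a-z)/(a-1)$, which has expectation $a\,s(n-s)/(n(n-1))$. Summing over the points gives both bounds. ∎

**Lemma 4.** *Fix a pattern in which every participant queries between $N$ and $Q$ distinct points. For some $s\in\{1,t\}$, at least a fraction $1/(2Q)$ of the coalitions of size $s$ belong to a good pair.*

*Proof.* For $|T|=s$ put

$$\theta_T=\frac{k_-}{X_T+k_-},\qquad \Phi_T=\frac{D_T}s+\theta_TN .$$

We always have $\Phi_T\le2Q$.

*The average of $\Phi_T$ is large.* Let $d$ be as in Lemma 3 and let $d'=d+k_-/(n-1)$. By Lemma 3, Jensen's inequality and $s(n-s)\ge n-1$,

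$$\mathbb E\Phi_T\ge\frac{(s-1)d}2+\frac{k_-N}{s(n-s)d+k_-}\ge\frac{(s-1)d'}2+\frac{k_-N}{s(n-s)d'}-\frac{k_-}2 .$$

The last expression equals $\sqrt{k_-N}\,g_s(d'/\sqrt{k_-N})-k_-/2$. By Lemma 1 we can choose $s\in\{1,t\}$ so that

$$\mathbb E\Phi_T\ge\sigma-k_-/2. \tag{5}$$

*If $T$ belongs to no good pair, then $\Phi_T$ is small.* Let $\theta$ be $\theta_T$ rounded down to a multiple of $1/N$. Then $\theta X_T\le k_-$ and

$$(1-\theta)^{X_T}\ge(1-\theta_T)^{X_T}\ge e^{-k_-}.$$

So the second condition of goodness must fail. By (4), $I_T\ge sN-X_T-D_T$. Therefore

$$s\eta+1\ge D_T+\theta I_T\ge(1-\theta)D_T+\theta sN-k_-\ge(1-\theta_T)D_T+\theta_TsN-s-k_- .$$

With $\eta_1=\eta+k_-+2$, this gives

$$(1-\theta_T)\frac{D_T}s+\theta_TN\le\eta_1. \tag{6}$$

We have $\eta_1\le\sigma-4k_-$ and $\sigma\le\sqrt{2k_-N}\le N/2+k_-$. Thus $\eta_1<N$ and $\eta_1^2\le2k_-N$. The left side of (6) is a convex combination of $D_T/s$ and $N$, so $D_T/s\le\eta_1$ and $\theta_T\le\eta_1/N$. Adding $\theta_TD_T/s\le2k_-$ to (6), we obtain

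$$\Phi_T\le\eta+3k_-+2 .$$

*Conclusion.* If fewer than a fraction $1/(2Q)$ of the coalitions of size $s$ belonged to a good pair, we would have

$$\mathbb E\Phi_T\le\eta+3k_-+3\le\sigma-k_- ,$$

contradicting (5). ∎

*Proof of Theorem 1.* By neutrality, one distribution of patterns serves all coalitions. Draw a pattern from it. Independently choose $s\in\{1,t\}$, a coalition $T$ of size $s$, and $\theta$, each uniformly. By Lemma 4, the pair $(T,\theta)$ is good with probability at least

$$\frac12\cdot\frac12\cdot\frac1{2Q}\cdot\frac1{N+1}\ge\frac1{16Q^2}.$$

Some fixed pair is good with at least this probability. By Lemma 2, inequality (1) then fails with probability at least

$$\frac{e^{-k_-}}{1024\,Q^4}=\frac{e^7}{1024}\,e^{-k}>e^{-k},$$

a contradiction. ∎

## C Proofs Regarding the Optimal Protocols

### C.1 Proof of Theorem 2

Arrange the participants in a ring. For each $i$, both $P_i$ and $P_{i+1}$ query the points $(i,1),\dots,(i,N/2)$. Participant $P_i$ diffuses the left halves of these answers, and $P_{i+1}$ diffuses the right halves. The messages are recorded. A participant raises an alarm unless it has exactly one message from each neighbour and that message is correct on their common points. Without an alarm everybody receives $w\ge N$.

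The pattern is fixed, and the honest utility is $w-N$. No honest participant publishes a half that the deviator owes. So the probability that a neighbour accepts some half that the deviator never queried is at most $N2^{-\kappa/2}$.

Outside this event, either the deviator asks at least $N$ queries or an honest alarm reaches everybody. Its utility is at most $w-N$ in both cases. ∎

### C.2 Proof of Theorem 3

When everybody follows the protocol, the order of messages plays no role and Step 1 queries $N$ distinct points. So the protocol is neutral with work $N$.

Fix an environment and an adversary controlling $T$, with $|T|=s\le n-1$. Let $\tau$ be the moment at which all honest participants have recorded the commitments and none has opened. Let $K$ be the set of points that the adversary has queried by then.

**Postponing the honest work.** Modify $\mathcal E'$ so that the honest participants send uniform strings as commitments. They choose their labels and nonces, and do their work, only at $\tau$. The oracle is then set to match their commitments.

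By lazy sampling, this experiment can be coupled to agree with the real one unless

(a) $K$ contains a string beginning with $(1,i,\rho_i)$ for some honest $i$.

This has probability at most $nQ2^{-\kappa}$. We work in the modified experiment. There, the honest labels and the oracle's values at work points outside $K$ are uniform and independent of everything before $\tau$.

**Extracting the coalition's logs.** Let $i\in T$, and let $P_j$ be an honest participant that recorded exactly one commitment under the name $i$. Suppose that exactly one string $(1,i,\rho,\Lambda)\in K$ with $\Lambda$ well formed hashes to that commitment. Then we call $\Lambda^j_i:=\Lambda$ an *extracted log*. Extracted logs are determined by the time $\tau$. Consider the following events.

(b) Two points of $K$ have the same hash.

(c) For some such $i$ and $j$, a string beginning with $(1,i)$ and first queried after $\tau$ hashes to the commitment that $P_j$ recorded under $i$.

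(d) An extracted log has the correct answer at a point outside $K$.

Their probabilities are at most $(nQ)^22^{-\kappa}$, $n^2Q2^{-\kappa}$ and $n^2N2^{-\kappa}$ respectively. By (2), events (a)–(d) together have probability at most $e^{-k}/2$. Outside them, any log that $P_j$ keeps for $i\in T$ equals $\Lambda^j_i$ and is wrong at each of its points outside $K$.

**Detecting invented answers.** Let $P_j$ be honest, and let $J\subseteq T$ be such that $\Lambda^j_i$ is defined for all $i\in J$. Let $F^j_J$ be the set of points outside $K$ that occur in these logs. If $f_\ell$ of these points have index $\ell$, the honest logs all avoid $F^j_J$ with probability

$$\prod_\ell(1-f_\ell/B)^{n-s}\le e^{-(n-s)|F^j_J|/B}.$$

Consider the event

(e) for some $j$ and $J$, the honest logs all avoid $F^j_J$ although

$$|F^j_J|\ge\frac B{n-s}\big(k_++(s-|J|)\ln(2n)\big).$$

By a union bound, its probability is at most

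$$n\,e^{-k_+}\sum_{u=0}^s\binom su(2n)^{-u}\le2n\,e^{-k_+}.$$

**Bounding accidental overlaps.** The overlap of an honest log with an independent log is binomial with mean $d$. By (A2), it exceeds $\bar d$ with probability at most $e^{-k_+}$. Consider the following events.

(f) In $\mathcal E'$, an honest log shares more than $\bar d$ points with another honest log or with an extracted log.

(g) In $\mathcal E$, two logs share more than $\bar d$ points.

Events (e)–(g) have total probability at most $(2n+n^3+n^2)e^{-k_+}\le e^{-k}/4$. From now on, assume that none of (a)–(g) occurs.

**Comparing the utilities.** In $\mathcal E$ everybody is paid, so

$$U_T^{\min}(\mathcal E)=s(w-N-n). \tag{7}$$

In $\mathcal E'$, fix an honest $P_j$ and let $J$ be the set of members of $T$ that it pays. If $J\ne\emptyset$, then $P_j$ reached Step 4. It therefore kept every honest log, and it never drops one. A point of $F^j_J$ in an honest log would have caused a log of $J$ to be dropped. So the honest logs avoid $F^j_J$, which is also true if $J=\emptyset$. Since (e) does not occur, $|F^j_J|$ is below the threshold in (e).

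The logs of $J$ pairwise share at most $\bar d$ points. Their union thus has at least $|J|N-\binom s2\bar d$ points, and

$$C_T\ge|K|\ge|J|N-\binom s2\bar d-|F^j_J| .$$

Using $w-N\ge B\ln(2n)$, we obtain

$$
\begin{aligned}
U^j_T(\mathcal E')&\le|J|(w-N)+\binom s2\bar d+\frac{Bk_+}{n-s}+(s-|J|)B\ln(2n)\\
&\le s(w-N)+\binom s2\bar d+\frac{Bk_+}{n-s}.
\end{aligned}
$$

Now let $s\le t$. We have $d\le x^*\sqrt{k_+N}$ and $Bk_+\le\sqrt{k_+N}/x^*+k_+$. By (7), the gain per member is at most

$$n+\sqrt{k_+N}\,g_s(x^*)+(s-1)\sqrt{dk_+}+\frac{s+1}2k_+ .$$

By (3), the second term is at most $\sigma$, and $(s-1)d\le2\sigma$. The sum is therefore at most $n+\sigma+2\sqrt{\sigma tk_+}+tk_+$, which is the stated slack.

**The other two utilities.** Let $s\le n-1$ be arbitrary. Since (f) does not occur, each honest table either pays nobody or pays every honest participant. The coalition's absolute reward is thus at most $sw$, and its relative reward is at most $s/n$. These are exactly its values in $\mathcal E$. ∎

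### C.3 Proof of Theorem 4

Eventually $n\le N\le Q$, so both $k_-$ and $k_+$ are $(1+o(1))k$. By Lemma 1,

$$\frac{\gamma(n,t)\sqrt{kN}}{nk}\ge\sqrt{\frac N{2n^3k}}\to\infty .$$

Hence $7k_-$, $tk_+$ and $n$ are all $o(\gamma(n,t)\sqrt{kN})$. Theorems 1 and 3 give the first claim.

A $(t,\epsilon,0)$-EVP at level $k$ with margin at most $\mu$ has $t$-slack $\epsilon\mu N$ at level $k-\ln2$. Theorem 1 then gives the lower bound on $\epsilon$.

For the upper bound take $w=(1+\mu)N+n$. Since $g_1(x^*)\le\sqrt2$, we have $B\le n\sqrt{2N/k_+}+1$. So

$$B\ln(2n)\le n\sqrt{2Nk_+}+k_+=o(N),$$

and Theorem 3 applies. Outside event (g), equation (7) gives $U_T^{\min}(\mathcal E)=\mu N|T|$, so the margin is at most $\mu$. Outside (a)–(g), the EVP inequality holds with $\epsilon$ equal to the slack divided by $\mu N$. ∎

## D Proofs Regarding Mining Protocols

### D.1 Proof of Theorem 5

Let $T=\{1\}$ and $\nu=pN$. In $\mathcal E$, let $Z$ count the winners of $P_1$ and let $Y$ count those of the others. These are independent binomials with means $\nu$ and $(n-1)\nu$, and

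$$U_T^{\min}(\mathcal E)\le wZ-N-Y .$$

Suppose first that $\nu<k/2$. Then $\Pr[Z=0]=(1-p)^N\ge4^{-\nu}>e^{-k}$. An adversary that asks no queries has nonnegative utility, so it gains at least $N$ on this event. Hence $\eta\ge N$.

Suppose now that $\nu\ge k/2$. Let the adversary run $H_T$ but treat every test as successful without querying. No honest view changes. Its utility is $wZ'-N$, where $Z'$ is distributed as $Z$ and is independent of $(Z,Y)$.

Apply (A1) to $Z'$ and $Y$, and (A3) to $Z$ with $a=\frac12\sqrt{k/\nu}$. With probability at least $e^{-k/2}/16>e^{-k}$,

$$Z'\ge\nu-1,\qquad Y\ge(n-1)\nu-1,\qquad Z\le\nu-\tfrac12\sqrt{k\nu}+1 .$$

We have $w\ge N/\nu\ge2$ and $\sqrt{k\nu}\ge10$. Therefore

$$\eta\ge w\Big(\frac{\sqrt{k\nu}}2-\frac52\Big)+(n-1)\nu\ge\frac N4\sqrt{\frac k\nu}+(n-1)\nu\ge\frac34\big((n-1)kN^2\big)^{1/3}.$$

The last step is the AM–GM inequality, with the first term split into two halves. ∎

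### D.2 Proof of Theorem 6

Let $|T|=s$. Except with probability $e^{-k}/4$,

$$U_T^{\min}(\mathcal E)\ge s\big(w-N-V-(n-1)m\big)\ge0. \tag{8}$$

In $\mathcal E'$, let $\tau$ be the moment at which all honest participants have recorded the logs. If one of them lacks a unique well-formed log for some name, it raises an alarm. Any honest alarm makes the coalition's utility at most $0$ in every honest view. It suffices to consider the remaining case.

Call a pair $(x,y)$ a *guess* if $x$ begins with a name in $T$, the adversary has not yet queried $x$, and the pair is either tested by an honest participant before $\tau$ or present in a recorded log at $\tau$. There are at most $nQ+n^2N$ guesses.

Honest participants touch such points only through tests. Consider the experiment in which tests of guesses are declared to fail without consulting the oracle. Each guess is then correct with probability $2^{-\kappa}$, and the experiment agrees with the real one until a guess is correct. By (2), no guess is correct except with probability $e^{-k}/4$.

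For $i\in T$, let $f_i$ be the amount, if any, by which the number of distinct points with name $i$ that the adversary queried before $\tau$ falls short of $N$. Put $f=\sum_{i\in T}f_i$. Then $C_T\ge sN-f$. If no guess is correct, every version of the log of $P_i$ held by an honest participant has at least $f_i$ wrong entries.

The audit samples are drawn after $\tau$. So the probability that no honest participant raises an alarm is at most

$$\prod_{i\in T}(1-f_i/N)^{m(n-s)}\le e^{-fm(n-s)/N}.$$

Since $s(n-s)\ge n-1$, this is at most $e^{-k-2}$ whenever $f\ge s\sqrt{(k+2)N}$.

Thus, except with total probability $(\frac14+\frac14+e^{-2})e^{-k}<e^{-k}$, inequality (8) holds and

$$U_T^{\max}(\mathcal E')\le s(w-N)+s\sqrt{(k+2)N}.$$

Subtracting (8) and using $(n-1)m\le\sqrt{(k+2)N}+n$ gives the stated slack. ∎
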